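\documentclass[preprint,amsmath,amssymb]{revtex4}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\E}{\mathcal{E}}
\newcommand{\pf}[1]{\par\noindent{\it #1.}\ }
\newcommand{\done}{\hfill$\Box$\par\medskip}
\begin{document}

\title{Analysis of voting by arbitrarily correlated perceptrons\\
based on isoperimetric inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Voting by $K$ simple perceptrons that imitate a perceptron teacher is
analyzed with no assumption on the learning rule and no symmetry among
the students. All perceptrons have zero threshold, and every student is
better than random guessing. For Gaussian inputs, this paper proves that
the majority vote, like every monotone voting rule that treats the two
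outputs alike, is never worse than the worst student and never better
than the best weight mean. Thus equally accurate students cannot lose by
voting, whatever their correlations. The gain is bounded from both sides
in terms of one order parameter, the variety among students weighted by
their voting power. Suppose next that every student has similarity at
least $R$ with the teacher and every pair has similarity at most $q$,
where $R^2\le q<1$. Then the largest possible error of the majority vote
tends to $\pi^{-1}\arccos(R/\sqrt q)$ as $K\to\infty$, so the value known
for symmetric ensembles is the exact worst case in this limit. For
symmetric isotropic log-concave inputs, the same limiting bound holds up
to a constant and a logarithmic factor, independently of the dimension.
\end{abstract}
\maketitle

\section{INTRODUCTION}
Ensemble learning rests on two beliefs. One is that students of equal
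ability do not lose by voting. The other is that they gain when there is
variety among them. For independent voters these beliefs are Condorcet's
jury theorem. Students that have learned from the same examples, however,
are strongly correlated.

Miyoshi, Hara and Okada\cite{MHO} studied $K$ perceptrons that learn
online from common Gaussian inputs. They expressed the generalization
error through the similarities $R_k$ between teacher and students and the
similarities $q_{kk'}$ among students, and evaluated it in the symmetric
case $R_k=R$, $q_{kk'}=q$. They ranked learning rules by how well variety
is maintained, and argued from a picture that a vote of varied students
must improve on its members. Urbanczik\cite{Urbanczik} treated symmetric
ensembles with large $K$, whose error is $\pi^{-1}\arccos(R/\sqrt q)$. For
perceptron learning he found an asymptotic improvement by the factor
$1/\sqrt2$, as in Gibbs learning\cite{OH}. Loureiro {\it et
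al.}\cite{Loureiro} derived rigorous asymptotics for ensembles trained by
convex minimization. These works compute the error of particular
ensembles. They do not say what happens when the matrix $(q_{kk'})$ is
arbitrary, as it may be when students use different rules, share only some
examples, or interact.

General results are of another kind. Krogh and Vedelsby\cite{KV} showed
that averaging lowers the squared error by exactly the variety among the
members. For the classification error, the effect of variety depends on
the labels and may have either sign\cite{Wood}. The majority vote has at
most twice the mean error of its members, and Germain {\it et
al.}\cite{Germain} and Masegosa {\it et al.}\cite{Masegosa} refined this
bound by using pairwise disagreements. Theisen {\it et al.}\cite{Theisen}
removed the factor two under an assumption on the distribution of votes,
which they checked empirically. For independent and equally accurate
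voters, Kalai\cite{Kalai} showed that a voting rule becomes infallible when
the Shapley--Shubik power of every voter tends to zero. H\"aggstr\"om, Kalai
and Mossel\cite{HKM} showed that dependence can destroy this completely.
Under an iterated majority, for example, every voter can be right more
often than not while the outcome is always wrong.

In this paper we prove both beliefs for arbitrarily correlated
perceptrons. The teacher is a perceptron, all thresholds are zero, and all
students are better than random guessing. Inputs are Gaussian except in
the last result. First, we show for every $K$ and every dimension that the
error of a monotone odd voting rule lies between those of the best weight
mean and the worst student (Theorem~\ref{thm:1}). Next, we bound the gain
from both sides by functions of the variety weighted by voting power
(Theorem~\ref{thm:2}). This is a counterpart of the Krogh--Vedelsby
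identity for the classification error. After that, we show that under the
inequalities $R_k\ge R$ and $q_{kk'}\le q<1$, the symmetric ensemble is
asymptotically the worst one for the majority vote. The same bound holds
for every voting rule whose largest power tends to zero, which extends
Kalai's result to correlated students (Theorem~\ref{thm:3}). Finally, we
prove a version of this bound for the majority vote with symmetric
log-concave inputs (Theorem~\ref{thm:4}).

The starting point is that the decision boundary of a vote is the graph of
an odd Lipschitz function over the boundary of the teacher. Once this is
seen, the upper bound of Theorem~\ref{thm:1} is a short consequence of the
Gaussian isoperimetric inequality\cite{Borell,ST}. The use of
hypercontractivity to show that the threshold of a monotone event
concentrates comes from Refs.~\cite{Talagrand,Chatterjee,MRV}. Here the
threshold need not concentrate, because the students share part of their
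error. We combine that idea with rearrangement to find the exact size of
the largest fluctuation that can remain.

\section{MODEL}
The teacher $\bm B$ and the students $\bm J_1,\ldots,\bm J_K$ are unit
vectors in $\mathbb R^N$. Both $N$ and $K$ are finite. Except in
Sec.~\ref{sec:lc}, the input $\bm x$ is a standard Gaussian vector. The
internal potentials are
\begin{equation}
v=\bm B\cdot\bm x,\qquad u_k=\bm J_k\cdot\bm x,
\end{equation}
and the outputs are $\sgn(v)$ and $\sgn(u_k)$, with $\sgn(0)=+1$. The
similarities are
\begin{equation}
R_k=\bm B\cdot\bm J_k,\qquad q_{kk'}=\bm J_k\cdot\bm J_{k'} .
\end{equation}
Student $k$ disagrees with the teacher with probability
$\epsilon_k=\pi^{-1}\arccos R_k$. The students are arbitrary fixed vectors,
so the results apply at any step of any learning process, provided that
all $R_k$ are positive. Throughout, $R$ is a number such that
\begin{equation}
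0<R<1,\qquad R_k\ge R\quad(k=1,\ldots,K),
\end{equation}
and we put
\begin{equation}
\tau=\frac{\sqrt{1-R^2}}{R},\qquad
\epsilon_R=\frac1\pi\arccos R=\frac1\pi\arctan\tau .
\end{equation}

Two ways of combining students are compared. A {\it voting rule} is a
function $\Gamma:\{\pm1\}^K\to\{\pm1\}$ that is nondecreasing in each
argument and odd. Examples are the majority vote, for which $K$ is always
taken odd, weighted majorities without ties, and majorities of majorities.
The generalization error $\epsilon_g$ is the probability that
$\Gamma(\sgn(u_1),\ldots,\sgn(u_K))\ne\sgn(v)$. A {\it weight mean} is the
perceptron with weight $\sum_k\lambda_k\bm J_k$, where $\lambda_k\ge0$ and
$\sum_k\lambda_k=1$. Its error is written $\epsilon(\lambda)$.

Outputs do not depend on the length of $\bm x$. The Gaussian results
therefore hold for every rotation-invariant input distribution without an
atom at the origin. By a linear change of variables they also hold for
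centered Gaussian inputs with any nonsingular covariance, if $R_k$ and
$q_{kk'}$ are read as correlation coefficients of the potentials.

We write $\av{\cdot}$ for the average, $Z$ for a standard Gaussian
variable, $H(t)=P(Z>t)$ and $t_+=\max(t,0)$. The letters $C$ and $c$ denote
positive universal constants, which may change from line to line.

\section{THEORY}
Let $\bm z=\bm x-v\bm B$. This is a standard Gaussian vector in the
hyperplane orthogonal to $\bm B$, and it is independent of $v$. Define
vectors in this hyperplane by $\bm w_k=\bm J_k/R_k-\bm B$. Then
\begin{equation}
u_k=R_k(v+\bm w_k\cdot\bm z),\qquad |\bm w_k|=\tan(\pi\epsilon_k)\le\tau,
\qquad \bm w_k\cdot\bm w_{k'}=\frac{q_{kk'}}{R_kR_{k'}}-1 .
\label{eqn:w}
\end{equation}
Up to positive factors, the weight means are exactly the vectors
$\bm B+\bm w$ with $\bm w$ in the convex hull of the $\bm w_k$.

Call a set $S$ of students winning if $\Gamma=+1$ when exactly the members
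of $S$ output $+1$. By monotonicity, the ensemble outputs $+1$ if and only
if all members of some winning set do. Its output is therefore
$\sgn(v+g(\bm z))$, where
\begin{equation}
g(\bm z)=\max_{S\ \mathrm{winning}}\ \min_{k\in S}\ \bm w_k\cdot\bm z .
\label{eqn:g}
\end{equation}
For the majority vote, $g$ is the median of the $\bm w_k\cdot\bm z$. In
general $g$ is piecewise linear, with Lipschitz constant at most
$\max_k|\bm w_k|$. Since $\Gamma$ is odd,
$\sgn(v+g(\bm z))=-\sgn(-v+g(-\bm z))$ for all but finitely many $v$. Hence
$g$ is odd.

The ensemble errs when $v$ lies between $0$ and $-g(\bm z)$. Integrating
over $v$, we obtain
\begin{equation}
\epsilon_g=\E[g],\qquad \E[f]\equiv\av{\Psi(f(\bm z))},\qquad
\Psi(t)\equiv\tfrac12-H(|t|).
\label{eqn:E}
\end{equation}
The even function $\Psi$ is increasing and concave on $[0,\infty)$, and its
Lipschitz constant is $1/\sqrt{2\pi}$. The same calculation for the single
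perceptron $\bm B+\bm w$ gives its error as
\begin{equation}
\av{\Psi(|\bm w|Z)}=\frac1\pi\arctan|\bm w| .
\label{eqn:single}
\end{equation}

Next, let us define the order parameter that measures variety. The {\it
pivot} $\kappa(\bm z)$ is the smallest $k$ with
$g(\bm z)=\bm w_k\cdot\bm z$. Ties between distinct vectors have probability
zero, and $\nabla g=\bm w_\kappa$ almost everywhere. The {\it power} of
student $k$ is $p_k=P(\kappa=k)$. This is the spatial power index of Owen
and Shapley\cite{OS}, who also considered the power-weighted mean
$\bar{\bm w}$ below. We define the {\it variety} $V\in[0,1]$ by
\begin{equation}
\bar{\bm w}=\sum_kp_k\bm w_k=\av{\nabla g},\qquad
V=1-\frac{|\bar{\bm w}|^2}{\tau^2}.
\label{eqn:V}
\end{equation}
When all $R_k=R$, Eq.~(\ref{eqn:w}) gives
\begin{equation}
V=\frac1{1-R^2}\sum_{k,k'}p_kp_{k'}(1-q_{kk'}).
\label{eqn:Veq}
\end{equation}
In this case the pivot is determined by the order of $u_1,\ldots,u_K$, so
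the sum in Eq.~(\ref{eqn:Veq}) can be computed without the teacher. When
the $R_k$ differ, $V$ also reflects the amount by which they exceed $R$.

We use three classical facts about a Lipschitz function $f$ of a standard
Gaussian vector.
\begin{itemize}
\item[(G1)] There is a nondecreasing function $h$ on $\mathbb R$, with
Lipschitz constant no larger than that of $f$, such that $h(Z)$ has the
same distribution as $f$. This is a form of the Gaussian isoperimetric
inequality\cite{Borell,ST}. Moreover, $\av{A(h'(Z))}\le\av{A(|\nabla f|)}$
for every nonnegative, nondecreasing, convex function $A$ on
$[0,\infty)$\cite{Ehrhard}.
\item[(G2)] If $f=\sum_nf_n$ is the expansion into Hermite components of
degree $n$, then $f_1=\av{\nabla f}\cdot\bm z$ and
$\av{|\nabla f|^2}=\sum_nn\av{f_n^2}$.
\item[(G3)] For $0\le r\le1$, let $T_rf(\bm z)$ be the average of
$f(r\bm z+\sqrt{1-r^2}\,\bm z')$ over an independent copy $\bm z'$ of $\bm z$.
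Then $T_rf=\sum_nr^nf_n$ and $\nabla T_rf=rT_r\nabla f$. For the indicator
$I$ of an event of probability $p$, hypercontractivity\cite{Nelson} gives
$\av{(T_rI)^2}\le p^{2/(1+r^2)}$.
\end{itemize}
If $f$ is odd, its distribution is symmetric, and so $h$ is odd. This
leads to the following bound.

\begin{lemma}\label{lem:1}
For every odd Lipschitz function $f$ and every $s\ge0$,
\begin{equation}
\E[f]\le\frac1\pi\arctan s+\frac12\av{(|\nabla f|-s)_+}.
\end{equation}
\end{lemma}
\pf{Proof}
Since $h(0)=0$, we have $0\le h(t)\le st+\int_0^t(h'(y)-s)_+dy$ for $t\ge0$.
By the properties of $\Psi$,
\begin{equation}
\E[f]\le\av{\Psi(sZ)}+\frac{2}{\sqrt{2\pi}}\int_0^\infty(h'(y)-s)_+H(y)\,dy .
\end{equation}
Here $H(y)\le\frac12e^{-y^2/2}$ and $h'$ is even. The last term is thus at
most $\frac12\av{(h'(Z)-s)_+}$. Equation~(\ref{eqn:single}) and (G1) with
$A(t)=(t-s)_+$ finish the proof.\done

\section{RESULT}
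\subsection{Comparison with single perceptrons}

\begin{theorem}\label{thm:1}
For Gaussian inputs, every ensemble with all $R_k>0$ and every voting rule
satisfy
\begin{equation}
\min_\lambda\epsilon(\lambda)\le\epsilon_g\le\max_k\epsilon_k .
\end{equation}
\end{theorem}
\pf{Proof}
The upper bound is Lemma~\ref{lem:1} with $f=g$ and $s=\max_k|\bm w_k|$.

For the lower bound, let $\bm w^*$ be the shortest vector in the convex hull
of the $\bm w_k$. By Eq.~(\ref{eqn:single}) it represents the best weight
mean. We may assume $\bm w^*\ne0$, and we put $\bm e=\bm w^*/|\bm w^*|$.
Minimality gives $\bm w_k\cdot\bm e\ge|\bm w^*|$ for every $k$. Hence
$g(\bm z+s\bm e)\ge g(\bm z)+s|\bm w^*|$ for $s\ge0$. Fix the component of
$\bm z$ orthogonal to $\bm e$. The event $|g|\le t$ then confines
$\bm e\cdot\bm z$ to an interval of length at most $2t/|\bm w^*|$. Among
intervals of a given length, the centered one has the largest Gaussian
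probability. Therefore $P(|g|\le t)\le P(|\bm w^*||Z|\le t)$ for all $t$, and
$\E[g]\ge\av{\Psi(|\bm w^*|Z)}$.\done

\subsection{Variety and gain}

\begin{theorem}\label{thm:2}
Consider Gaussian inputs, any ensemble with all $R_k\ge R$, and any voting
rule. Define $a,b\in[0,\infty]$ from the variety $V$ by
\begin{equation}
\av{(Z^2-a^2)_+}=\tfrac23V,\qquad 2H(b)=\sqrt{1-V}.
\label{eqn:ab}
\end{equation}
Then
\begin{equation}
\av{\Psi\bigl(\tau(|Z|-b)_+\bigr)}\le\epsilon_g\le
\av{\Psi\bigl(\tau\min(|Z|,a)\bigr)} .
\label{eqn:two}
\end{equation}
In particular $\epsilon_g<\epsilon_R$, unless the ensemble output agrees
almost surely with that of one student with $R_k=R$.
\end{theorem}

Both bounds depend only on $R$ and $V$, and both tend to $\epsilon_R$ as
$V\to0$. Thus, at fixed $R$ and along any sequence of ensembles and voting
rules, the gain $\epsilon_R-\epsilon_g$ tends to zero if and only if $V$ does.

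\pf{Proof}
Suppose first that $V=0$. Then all $\bm w_k$ with $p_k>0$ equal one vector
of length $\tau$. So $g$ is linear, the ensemble copies that student, and
Eq.~(\ref{eqn:two}) holds with equality. From now on let $V>0$. Then
$0<a<\infty$, and the right side of Eq.~(\ref{eqn:two}) is strictly less
than $\epsilon_R$. It remains to prove Eq.~(\ref{eqn:two}).

Since $g$ is odd, it has only Hermite components of odd degree. Its linear
component is $\bar{\bm w}\cdot\bm z$. By (G2),
\begin{equation}
\tau^2\ge\av{|\nabla g|^2}\ge|\bar{\bm w}|^2
+3\left(\av{g^2}-|\bar{\bm w}|^2\right).
\label{eqn:herm}
\end{equation}
Let $h$ be the function in (G1) for $f=g/\tau$. It is odd, nondecreasing
and 1-Lipschitz, and $\epsilon_g=\av{\Psi(\tau h(|Z|))}$. We have
\begin{equation}
\av{h(Z)^2}\le1-\tfrac23V,\qquad \av{Zh(Z)}\ge\sqrt{1-V}.
\label{eqn:mom}
\end{equation}
The first inequality is Eq.~(\ref{eqn:herm}). For the second, take a unit
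vector $\bm e$ with $\bm e\cdot\bar{\bm w}=|\bar{\bm w}|$. Then
$\av{(\bm e\cdot\bm z)g}=|\bar{\bm w}|$, and the average of a product with
given marginals is largest when the factors are ordered alike.

For the upper bound, put $h_a(s)=\min(s,a)$ and $\chi(y)=\Psi(\tau\sqrt y)$.
The function $\chi$ is increasing and concave. For $s\ge0$ we have
$0\le h(s)\le s$. So either $h(s)\le h_a(s)\le a$ or $h(s)>a=h_a(s)$. In both
cases concavity gives
\begin{equation}
\chi(h^2)-\chi(h_a^2)\le\chi'(a^2)\,(h^2-h_a^2).
\end{equation}
Put $s=|Z|$. Since $\av{h_a^2}=1-\frac23V$, the right side has nonpositive
average by Eq.~(\ref{eqn:mom}).

The lower bound is zero if $V=1$, so let $0<b<\infty$. Put
$D(s)=h(s)-(s-b)_+$. This function is nonnegative on $[0,b]$ and
nonincreasing on $[b,\infty)$. If it is nonnegative for all $s\ge0$, the
bound follows at once. Otherwise it has a zero $s_0\ge b$. Put $y_0=h(s_0)$.
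Then $(s-b)_+\le h(s)\le y_0$ for $0\le s\le s_0$, and
$y_0\le h(s)\le(s-b)_+$ for $s\ge s_0$. With $\Psi'$ the right derivative,
concavity gives in both ranges
\begin{equation}
\Psi(\tau h(s))-\Psi(\tau(s-b)_+)\ge\tau\Psi'(\tau y_0)D(s)
\ge\frac{\tau\Psi'(\tau y_0)}{s_0}\,sD(s).
\end{equation}
Put $s=|Z|$. Since $\av{|Z|(|Z|-b)_+}=2H(b)$, the right side has nonnegative
average by Eqs.~(\ref{eqn:ab}) and (\ref{eqn:mom}).\done

\subsection{Worst ensemble for given similarities}
In the rest of this section we assume only the inequalities
\begin{equation}
R_k\ge R,\qquad q_{kk'}\le q\quad(k\ne k'),\qquad\mbox{where } R^2\le q<1 .
\label{eqn:cond}
\end{equation}
Put $\sigma=\sqrt{q-R^2}/R$, so that $0\le\sigma<\tau$. By
Eq.~(\ref{eqn:w}), $\bm w_k\cdot\bm w_{k'}\le\sigma^2$ for $k\ne k'$. Hence,
for all $\lambda_k\ge0$,
\begin{equation}
\Bigl|\sum_k\lambda_k\bm w_k\Bigr|^2\le
\sigma^2\Bigl(\sum_k\lambda_k\Bigr)^2+\tau^2\sum_k\lambda_k^2 .
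\label{eqn:spread}
\end{equation}

The symmetric ensemble of Ref.~\cite{MHO} has equality in all the
conditions on $R_k$ and $q_{kk'}$. It is realized by
$\bm J_k=R\bm B+\sqrt{q-R^2}\,\bm e_0+\sqrt{1-q}\,\bm e_k$ with
$\bm B,\bm e_0,\ldots,\bm e_K$ orthonormal. Its best weight mean has uniform
weights, and its error is
\begin{equation}
\epsilon^{\rm WM}_K=\frac1\pi\arccos\frac{R}{\sqrt{q+(1-q)/K}}\ \ge\
\epsilon_\infty\equiv\frac1\pi\arccos\frac R{\sqrt q}=\frac1\pi\arctan\sigma .
\end{equation}
Let $\epsilon^{\max}_K$ be the supremum of the error of the majority vote
over all $N$ and all ensembles of $K$ students that satisfy
Eq.~(\ref{eqn:cond}).

\begin{theorem}\label{thm:3}
Assume Gaussian inputs and Eq.~(\ref{eqn:cond}).
\begin{itemize}
\item[(a)] For every voting rule with $L\equiv\ln(1/\max_kp_k)\ge e$,
\begin{equation}
\epsilon_g\le\epsilon_\infty+\tau\sqrt{\frac{\ln L}{L}} .
\end{equation}
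\item[(b)] For the majority vote, with no condition on the powers,
\begin{equation}
\epsilon_\infty\le\epsilon_K^{\max}\le\epsilon_\infty+\tau\Delta_K .
\end{equation}
Here $\Delta_K$ depends only on $K$ and on a positive lower bound for
$(1-q)/\tau^2$, and $\Delta_K\to0$ as $K\to\infty$.
\item[(c)] For every odd $K$,
$\epsilon_K^{\rm WM}\le\epsilon_K^{\max}\le C\epsilon_K^{\rm WM}$.
\end{itemize}
\end{theorem}

The slope of $g$ may equal $\tau$ almost everywhere, so
Lemma~\ref{lem:1} applied to $g$ itself does not give these bounds. In (a)
and (b) we approximate $g$ by a function whose gradient is an average over
many students, and then use Eq.~(\ref{eqn:spread}).

\pf{Proof of (a)}
Let $f=T_rg$, which is odd and Lipschitz. Since $(1-r^n)^2\le n(1-r)$, facts
(G2) and (G3) give $\av{(g-f)^2}\le(1-r)\tau^2$. Let $I_k$ be the indicator
of $\kappa=k$, and put $\lambda_k(\bm z)=T_rI_k(\bm z)$. These functions are
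nonnegative, they sum to one, and $\nabla f=r\sum_k\lambda_k\bm w_k$. By
Eq.~(\ref{eqn:spread}),
$|\nabla f|\le\sigma+\tau(\sum_k\lambda_k^2)^{1/2}$. By (G3),
\begin{equation}
\sum_k\av{\lambda_k^2}\le\sum_kp_k^{2/(1+r^2)}
\le e^{-L(1-r^2)/(1+r^2)}\le e^{-L(1-r)} .
\end{equation}
Lemma~\ref{lem:1} with $s=\sigma$, the Lipschitz property of $\Psi$ and the
Schwarz inequality now give
\begin{equation}
\epsilon_g\le\epsilon_\infty+\frac\tau2e^{-L(1-r)/2}+\frac\tau2\sqrt{1-r}.
\end{equation}
The choice $1-r=(\ln L)/L$ proves the claim.\done

\pf{Proof of (b)}
Theorem~\ref{thm:1} applied to the symmetric ensemble gives
$\epsilon_K^{\max}\ge\epsilon_K^{\rm WM}$. This proves the lower bounds in
both (b) and (c).

Fix an integer $\ell$. Let $f$ be the mean of the middle $2\ell+1$ values
among the $\bm w_k\cdot\bm z$. It is odd, continuous and piecewise linear,
and its gradient is the mean of the $\bm w_k$ over $2\ell+1$ different
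indices. By Eq.~(\ref{eqn:spread}) and Lemma~\ref{lem:1},
\begin{equation}
\epsilon_g\le\epsilon_\infty+\frac{\tau}{2\sqrt{2\ell+1}}
+\frac12\av{|g-f|}.
\label{eqn:trim}
\end{equation}
Since $\ell$ is arbitrary, it suffices to show that $\av{|g-f|}/\tau\to0$
uniformly as $K\to\infty$. In other words, we must exclude a gap around the
median.

The vectors $\bm y_k=\bm w_k/\tau$ lie in the unit ball. For $k\ne k'$,
\begin{equation}
|\bm w_k-\bm w_{k'}|^2=\left(\frac1{R_k}-\frac1{R_{k'}}\right)^2
+\frac{2(1-q_{kk'})}{R_kR_{k'}}\ge2(1-q).
\end{equation}
So the distances between the $\bm y_k$ are at least some $d>0$, which
depends only on the lower bound for $(1-q)/\tau^2$. Choose vectors among
them one after another, each at distance at least $d/4$ from the linear
span of those already chosen, for as long as possible. Let $n$ be the
number chosen. All $\bm y_k$ are then within $d/4$ of an $n$-dimensional
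subspace, and their projections on it are at least $d/2$ apart. Comparing
volumes gives $K\le(1+4/d)^n$. Thus $n\to\infty$.

Number the chosen vectors $1,\ldots,n$. By Gram--Schmidt orthogonalization,
$\bm y_i\cdot\bm z=\mu_i+s_i\xi_i$. Here the $\xi_i$ are independent standard
Gaussian variables, $d/4\le s_i\le1$, and $\mu_i$ is a function of
$\xi_1,\ldots,\xi_{i-1}$ with $\av{\mu_i^2}\le1$. Fix an interval $I$ of
positive length and a number $M$. Whenever $|\mu_i|\le M$, the conditional
probability of $\bm y_i\cdot\bm z\in I$ is at least some
$\alpha=\alpha(I,M,d)>0$. By Markov's inequality this is so for at least
half of the indices, except with probability $2/M^2$. The number of visits
to $I$ minus the sum of these conditional probabilities is a martingale with
variance at most $n$. Therefore
\begin{equation}
P\left(\#\{k:\bm y_k\cdot\bm z\in I\}<\frac{\alpha n}4\right)
\le\frac2{M^2}+\frac{16}{\alpha^2n}.
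\end{equation}
Since $M$ is arbitrary, the number of values in any fixed interval tends to
infinity in probability, uniformly over the ensembles.

Now fix $M'$ and $\eta>0$. Cover $[-M'-2\eta,M'+2\eta]$ by finitely many
consecutive intervals of length $\eta$. With probability tending to one,
each contains at least $\ell$ values. If also $|g|/\tau\le M'$, the middle
$2\ell+1$ values lie within $2\eta$ of the median $g/\tau$, and so
$|g-f|/\tau\le2\eta$. Both $g/\tau$ and $f/\tau$ are odd and 1-Lipschitz, so
their second moments are at most one. It follows that $|g-f|/\tau\to0$ in
probability, and then in mean, uniformly over the ensembles.\done

\pf{Proof of (c)}
Fix $\eta>0$. Let $F$ be the fraction of students with
$\bm w_k\cdot\bm z>\eta$. Let $\beta_k=P(|\bm w_k\cdot\bm z|\le\eta)$, and let
$\beta$ be the mean of the $\beta_k$. Then $\av F=(1-\beta)/2$ and
$\beta\ge c\min(1,\eta/\tau)$. Each indicator in $F$ has variance at most
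$\min(1,\tau^2/\eta^2)\le C\beta^2\tau^2/\eta^2$.

Students with $\bm w_k=0$ contribute nothing to $F$. For the others put
$t_k=\eta/|\bm w_k|$. The derivative of the covariance of two indicators
with respect to the correlation coefficient $r$ is the bivariate Gaussian
density at $(t_k,t_{k'})$\cite{Plackett}. It is positive and at most
$e^{-(t_k^2+t_{k'}^2)/4}/(2\pi\sqrt{1-r^2})$. The covariance vanishes at
$r=0$, and $r\le\sigma^2t_kt_{k'}/\eta^2$. Also
$t_ke^{-t_k^2/4}\le C\beta_k$. The covariance is therefore at most
$C\beta_k\beta_{k'}\sigma^2/\eta^2$. Summing,
\begin{equation}
\Var\,F\le C\beta^2\,\frac{\sigma^2+\tau^2/K}{\eta^2}.
\end{equation}
Since $g>\eta$ implies $F>1/2$, Chebyshev's inequality and symmetry give
$P(|g|>\eta)\le C(\sigma^2+\tau^2/K)/\eta^2$. Integration over $\eta$ yields
$\epsilon_g\le\av{|g|}\le C\sqrt{\sigma^2+\tau^2/K}$. The claim follows
because $\epsilon_g\le1/2$ and
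$\tan^2(\pi\epsilon_K^{\rm WM})=\sigma^2+(\tau^2-\sigma^2)/K
\ge(\sigma^2+\tau^2/K)/2$.\done

\subsection{Log-concave inputs}\label{sec:lc}
In this subsection $\bm x$ has an even log-concave density and is
isotropic, which means that its covariance is the identity. Examples are
the uniform distributions on origin-symmetric convex bodies, suitably
normalized. Uncorrelated potentials need no longer be independent, and the
similarities no longer determine the error. They still bound it.

\begin{theorem}\label{thm:4}
Assume such an input distribution and Eq.~(\ref{eqn:cond}). For all $N$ and
all odd $K$, the majority vote satisfies
\begin{equation}
\epsilon_g\le C\tau\delta\sqrt{\ln\left(2+\frac1\delta\right)},\qquad
\delta=\sqrt{\frac{q-R^2}{1-R^2}}+K^{-1/3}.
\end{equation}
\end{theorem}

A single student with $R_k=R\ge1/2$ has error at least $c\tau$\cite{BL}. So
the vote of such students is far better than each of them when $\delta$ is
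small.

Log-concavity is preserved by linear projection and by conditioning on a
convex set. We use two further facts.
\begin{itemize}
\item[(L1)] A centered isotropic log-concave density on $\mathbb R$ is at
most $1$. On $\mathbb R$ or $\mathbb R^2$, such a density is at least $c$
within distance $1/9$ of the origin\cite{LV}.
\item[(L2)] For a log-concave distribution on $\mathbb R^n$ whose covariance
has largest eigenvalue $\Lambda$, every Lipschitz function satisfies
$\Var\,f\le C\Lambda\ln(n+1)\av{|\nabla f|^2}$\cite{Klartag}.
\end{itemize}

\pf{Proof}
Put $Y_k=\bm w_k\cdot\bm x$, and let $g$ be their median. The ensemble output
is still $\sgn(v+g)$, so an error implies $|v|\le|g|$. Note that
$\delta=\sigma/\tau+K^{-1/3}\le2$. Put $n=\lceil\delta^{-3}\rceil\le K$ and
$L=\ln(2+1/\delta)$.

First, fix $s>0$ and let $P_s$ be the input distribution conditioned on
$|v|\le s$. It is even and log-concave. For a unit vector $\bm e\perp\bm B$,
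fact (L1) gives
\begin{equation}
P(|v|\le s,\ |\bm e\cdot\bm x|\le1/18)\ge c\min(1,s),\qquad
P(|v|\le s)\le\min(1,2s).
\end{equation}
Hence $P_s(|\bm e\cdot\bm x|\le1/18)\ge c$. By (L1), the density of
$\bm e\cdot\bm x$ under $P_s$ is at most the reciprocal of its standard
deviation. This standard deviation is therefore at most $C$. Until the last
step of the proof, averages and variances refer to $P_s$.

Next, fix $\eta>0$. Let $\psi(y)$ be $0$ for $y\le\eta/2$, $1$ for $y\ge\eta$,
and linear in between. Let $\omega(y)=e^{-|y|/\eta}$. Both $|\psi'|$ and
$|\omega'|$ are at most $C\omega/\eta$. Put $\beta_k=P_s(|Y_k|\le\eta/2)$, and
let $\beta$ be the mean of the $\beta_k$. Each $Y_k$ is symmetric and
unimodal, with variance at most $C\tau^2$. Hence
\begin{equation}
\beta_k\ge c\min(1,\eta/\tau),\qquad
\av{\psi(Y_k)}\le\frac{1-\beta_k}2,\qquad
\av{\omega(Y_k)}\le\beta_k\sum_{j\ge0}e^{-j/2}\le3\beta_k .
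\label{eqn:beta}
\end{equation}

For a set $T$ of $n$ students, let $F_T$ and $W_T$ be the means of
$\psi(Y_k)$ and $\omega(Y_k)$ over $k\in T$. They depend only on a projection
of $\bm x$ of dimension at most $n$, orthogonal to $\bm B$. Their gradients
are combinations of the $\bm w_k$ with coefficients at most
$C\omega(Y_k)/(n\eta)$ in absolute value. Apply Eq.~(\ref{eqn:spread}) to
the positive and negative coefficients separately, and use
$\omega^2\le\omega$ and (L2). For a universal constant $C_1$ we obtain
\begin{equation}
\max(\Var\,F_T,\Var\,W_T)\le\frac{C_1L}{\eta^2}D_T,\qquad
D_T\equiv\sigma^2\av{W_T^2}+\frac{\tau^2}n\av{W_T}.
\label{eqn:DT}
\end{equation}
Put $\eta_0=C_2\tau\delta\sqrt L$, where the universal constant $C_2$ is so
large that $\eta_0\ge\tau\delta$ and $\eta_0^2\ge2C_1L\sigma^2$. For
$\eta\ge\eta_0$, Eq.~(\ref{eqn:DT}) gives $\sigma^2\Var\,W_T\le D_T/2$, and
therefore
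\begin{equation}
D_T\le2\sigma^2\av{W_T}^2+\frac{2\tau^2}n\av{W_T}.
\end{equation}

Now choose $T$ uniformly at random. By Eq.~(\ref{eqn:beta}), the mean of
$\av{W_T}$ is at most $3\beta$, and the mean of $\av{W_T}^2$ is at most
$9\beta^2+3\beta/n$. The mean of $F_T$ is $F=K^{-1}\sum_k\psi(Y_k)$. Since the
variance is a convex functional and $\sigma\le\tau$,
\begin{equation}
\Var\,F\le\frac{CL}{\eta^2}\left(\sigma^2\beta^2+\frac{\tau^2\beta}n\right).
\end{equation}
If $g\ge\eta$, then $F\ge1/2\ge\av F+\beta/2$. Also $\beta\ge c\delta$, so
$n\beta\ge c\delta^{-2}$. Chebyshev's inequality and symmetry give
\begin{equation}
P_s(|g|\ge\eta)\le\frac{CL}{\eta^2}\left(\sigma^2+\frac{\tau^2}{n\beta}\right)
\le C\frac{\eta_0^2}{\eta^2}\qquad(s>0,\ \eta\ge\eta_0).
\label{eqn:tail}
\end{equation}

Finally, divide the event $|v|\le|g|$ according to whether $|v|\le\eta_0$ or
$2^j\eta_0<|v|\le2^{j+1}\eta_0$ for some $j\ge0$. Use Eq.~(\ref{eqn:tail})
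with $\eta=2^j\eta_0$ and $s=2\eta$. We obtain
\begin{equation}
\epsilon_g\le2\eta_0+\sum_{j\ge0}2^{j+2}\eta_0\cdot C4^{-j}\le C\eta_0 .
\end{equation}
\done

\section{DISCUSSION}
First, we examine how tight Theorem~\ref{thm:2} is for accurate students.
Let $R\to1$ at fixed $V$. The bounds on the relative gain
$1-\epsilon_g/\epsilon_R$ given by Eq.~(\ref{eqn:two}) tend to
\begin{equation}
\frac{\av{(|Z|-a)_+}}{\av{|Z|}}\ \ \mbox{(lower)},\qquad
\frac{\av{\min(|Z|,b)}}{\av{|Z|}}\ \ \mbox{(upper)}.
\end{equation}
For large $a$ we have $\av{(Z^2-a^2)_+}\sim4H(a)$ and
$\av{(|Z|-a)_+}\sim2H(a)/a$. As $V\to0$, the two bounds therefore behave as
\begin{equation}
\frac{\sqrt\pi}6\frac V{\sqrt{\ln(1/V)}}\qquad\mbox{and}\qquad\frac\pi4V .
\label{eqn:small}
\end{equation}

Both orders occur for majority votes. A large symmetric ensemble has
$V=1-\sigma^2/\tau^2$ and relative gain $1-\sqrt{1-V}\sim V/2$. For the other
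extreme, take orthogonal vectors $\bm w_0,\ldots,\bm w_n$ of length $\tau$.
Use $n-2j+1$ copies of $\bm w_0$ and one copy of each of the others. The
median is $\bm w_0\cdot\bm z$, clipped between the $j$th smallest and the
$j$th largest of the other values. Let $n\to\infty$ with $j/n\to H(a_0)$. Then
$|g|$ tends in distribution to $\tau\min(|Z|,a_0)$, and
$V\to1-(1-2H(a_0))^2$. For large $a_0$ the relative gain is asymptotic to
$(\sqrt\pi/4)V/\sqrt{\ln(1/V)}$. The two expressions in
Eq.~(\ref{eqn:small}) are thus optimal within factors $3/2$ and $\pi/2$, and
the logarithm cannot be removed.

Next, we consider the form of the statements. The worst student in
Theorem~\ref{thm:1} cannot be replaced by the average student, since two
identical students outvote a third that equals the teacher. The powers in
Eq.~(\ref{eqn:Veq}) cannot be replaced by uniform weights. If $(K+1)/2$
students have $\bm w_k=\bm w$ and the rest have $\bm w_k=-\bm w$, the
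unweighted variety is almost maximal, but the vote gains nothing.

Some assumption on the inputs is also needed. If $\bm B$ and the $\bm J_k$
are linearly independent, every pattern of outputs is produced by some
input. For $\epsilon<1/2$ and odd $K\ge3$, we can then choose an input
distribution with the following property. With probability
$2K\epsilon/(K+1)$ a uniformly random set of $(K+1)/2$ students errs, and
otherwise none does. Every student has error $\epsilon$, every pair
disagrees with probability $\epsilon$, and the vote has error
$2K\epsilon/(K+1)$. So a bound that holds for all inputs and uses only
errors and disagreements cannot do better than a factor of almost two here.

For Gaussian inputs the situation is reversed. Errors at most $\epsilon$ and
disagreements at least $\epsilon$ mean Eq.~(\ref{eqn:cond}) with
$q=R=\cos\pi\epsilon$. As $\epsilon\to0$, we have $(1-q)/\tau^2\to1/2$ and
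$\epsilon_\infty/\epsilon\to1/\sqrt2$. Theorem~\ref{thm:3}(b) gives
\begin{equation}
\epsilon_g\le\left(\frac1{\sqrt2}+o(1)\right)\epsilon
\qquad(\epsilon\to0,\ K\to\infty).
\end{equation}
The factor found for particular learning rules in
Refs.~\cite{Urbanczik,OH}, and close to the ratios $0.72$ and $0.68$ of
Ref.~\cite{MHO}, is therefore guaranteed for every such ensemble.

The upper bound of Theorem~\ref{thm:1} is not confined to a perceptron
teacher. Let $Y_1,\ldots,Y_K$ be jointly Gaussian with unit variances and
$P(Y_k<0)\le\epsilon\le1/2$. Write $Y_k=t_k+\bm w_k\cdot\bm z$ with
$|\bm w_k|=1$, where $t_k\ge t\ge0$ and $H(t)=\epsilon$. A vote on the signs of
the $Y_k$ is negative only if $g(\bm z)<-t$. By (G1) and oddness, this has
probability at most $\epsilon$. This covers, class by class, affine
classifiers for two Gaussian classes. It also shows that the median of an
odd number of one-sided $p$-values, computed from jointly Gaussian
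statistics, is valid at every level up to $1/2$. The doubling that is
applied under arbitrary dependence\cite{MMB} is then unnecessary.

Several points are not settled. The proof of Theorem~\ref{thm:3}(b) gives no
useful rate for $\Delta_K$, and we do not claim that the symmetric ensemble
is exactly the worst at finite $K$. In Theorem~\ref{thm:4}, a
dimension-free constant in (L2) would remove the logarithm, but our
argument does not improve $K^{-1/3}$ to the Gaussian rate $K^{-1/2}$.
Nonzero thresholds and more than two classes are outside the four theorems.

\section{CONCLUSION}
This paper treated votes of simple perceptrons with arbitrary correlations,
for a perceptron teacher and students better than random guessing. The
decision boundary of a vote was written as the graph of an odd Lipschitz
function, and the generalization error was bounded by isoperimetric
inequalities. For Gaussian inputs, no monotone odd voting rule is worse
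than the worst student or better than the best weight mean. Equally
accurate students gain exactly when there is variety among those who hold
power. For given bounds on the two similarities, the symmetric ensemble is
the worst case of the majority vote as $K\to\infty$. For symmetric isotropic
log-concave inputs, this limiting bound survives up to a constant and a
logarithmic factor. Under these input distributions, maintaining variety
between every pair of students therefore yields a bound on the ensemble
error that does not depend on how the students have learned.

\end{document}
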